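# The Analytical Formula of Population Gradient Stops at Two Layers: A Sharp Lower Bound for Deeper ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how far the analytical formula of Tian (2017) extends beyond two-layered ReLU networks. With spherical Gaussian input, the two-layered population gradient is elementary for every width $K$ and input dimension $d$. We show that one more ReLU on top destroys this, and we measure the damage exactly. We allow formulas of any size, built from algebraic operations and arbitrary holonomic special functions, with arbitrary nesting and implicit definitions. For $g(\mathbf x;\mathbf w)=\sigma(\sum_j a_j\sigma(\mathbf w_j^\top\mathbf x))$ with top weights of both signs, every such formula needs a special function of at least $\lfloor\min(d,2K)/4\rfloor$ variables. Known results on polylogarithms attain this bound at every depth. In particular, the gradient is not elementary for $K=2$, special functions of one variable fail for $K=4$, and no finite list of holonomic functions serves all widths. When $d\ge2K$, this holds for every fixed teacher with linearly independent weights. We also obtain sharp bounds for the two-layered network with $l_1$ loss and for Gaussian orthant probabilities.

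## 1. Introduction

Much of what is rigorously known about training small ReLU networks rests on one solvable integral. For $\mathbf x\sim\mathcal N(0,I_d)$ and a unit vector $\mathbf e$ at angle $\theta$ to $\mathbf w$, Tian (2017) showed that

$$\mathbb E\big[\mathbb 1(\mathbf e^\top\mathbf x>0)\,\sigma(\mathbf w^\top\mathbf x)\,\mathbf x\big]=\frac1{2\pi}\big[(\pi-\theta)\mathbf w+\|\mathbf w\|\sin\theta\,\mathbf e\big],\tag{1}$$

where $\sigma(s)=\max(s,0)$. This gives the population gradient of any bias-free two-layered student-teacher pair under $l_2$ loss. He also described the structure of multilayer gradients, and left the extension of his analysis to more layers open. We study the smallest such extension:

$$g(\mathbf x;\mathbf w)=\sigma\Big(\sum_{j=1}^K a_j\,\sigma(\mathbf w_j^\top\mathbf x)\Big),\tag{2}$$

with fixed nonzero top weights $a_j$. If all $a_j$ are positive, the outer ReLU is idle and Eqn. 1 applies. We ask what happens once both signs occur.

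A three-layered formula might simply need a better special function than $\arccos$. We therefore allow all holonomic functions. The *arity* of a formula is the largest number of variables of a special function in it, and arity $0$ means elementary.

Our main result is that the least possible arity for Eqn. 2 is exactly $\lfloor n/4\rfloor$, where $n=\min(d,2K)$:

| $n$ | Two layers | Three or more layers, worst case |
|---|---|---|
| $n\le3$ | elementary | elementary |
| $4\le n\le7$ | elementary | special functions of 1 variable |
| $8\le n\le11$ | elementary | special functions of 2 variables |
| $4r\le n\le4r+3$ | elementary | special functions of $r$ variables |

The upper bound follows from theorems of Böhm and Rudenko. The lower bound is our contribution. It is local, so it also excludes formulas valid only on a small open set of weights. The same argument shows that the $l_2$ loss is essential, even for two layers.

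## 2. Related Works

The expectation behind Eqn. 1 is the arc-cosine kernel of Cho & Saul (2009). It underlies the landscape results of Safran & Shamir (2018), Arjevani & Field (2021) and Li et al. (2026). Deep networks have similar closed forms at infinite width with random weights (Jacot et al., 2018). We consider finite networks with given weights. Doron-Arad & Mossel (2026) study the bit complexity of deep gradients at given data points, whereas our bound concerns the expectation and needs no complexity assumption.

The closest earlier work is on volumes of non-Euclidean simplices. Aomoto (1977) expressed them as iterated integrals. Böhm (1964) and Rudenko (2023) reduced orthoscheme volumes to multiple polylogarithms; see also Ren et al. (2023). Rudenko proved that weight $k$ needs depth at most $\lfloor k/2\rfloor$. He also explains that the coproduct shows this depth to be sharp, and that classical polylogarithms fail for seven-dimensional orthoschemes, as Böhm had found. These lower bounds concern polylogarithms evaluated at algebraic arguments. To our knowledge, no previous bound for these volumes covers all holonomic functions, nested and implicitly defined.

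Topological Galois theory (Khovanskii, 2019) excludes formulas through non-solvable monodromy. It does not apply here, since our monodromy is nilpotent up to finite index. Our proof borrows three other ideas. The Lie algebra of a connection form comes from Ax (1971) and Blázquez-Sanz et al. (2021). Counting variables by the rank of an abelian group comes from essential dimension (Buhler & Reichstein, 1997). Detecting dimension by an alternating polynomial is the principle of the Capelli identities.

## 3. Problem Definition

The student has weights $\mathbf w$ and the teacher has weights $\mathbf w^*$. Write $g=g(\mathbf x;\mathbf w)$ and $g^*=g(\mathbf x;\mathbf w^*)$. The population loss is $J=\frac12\mathbb E(g-g^*)^2$ with $\mathbf x\sim\mathcal N(0,I_d)$, and the population gradient is $\nabla_{\mathbf w}J$.

A holomorphic germ is *holonomic* if its partial derivatives of all orders span a finite-dimensional space over the rational functions. Examples are $\exp$, $\log$, $\arccos$, $\mathrm{erf}$, polylogarithms, elliptic integrals, and Bessel and hypergeometric functions with fixed parameters.

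**Definition 1.** A function $F(t)$ has a *formula of arity $r$* at $t^0$ if $F=f_1$ for some functions $f_1,\dots,f_M$, holomorphic near $t^0$, that satisfy finitely many equations

$$Q(t,f)=0\qquad\text{or}\qquad f_i=\varphi(f_{i_1},\dots,f_{i_s})$$

whose Jacobian with respect to $f$ has rank $M$ at $t^0$. Each $Q$ is a complex polynomial. For $r\ge1$, each $\varphi$ is holonomic in $s\le r$ variables. For $r=0$, each $\varphi$ is $\exp$. A vector has a formula if all its coordinates do.

An ordinary nested expression is a triangular system of this kind. Algebraic functions of any number of variables are free, and so are inverse functions. Thus $\arccos$ and Eqn. 1 have arity $0$.

Adding equations shows that, at generic points, formulas of arity $r$ are closed under algebraic operations, differentiation and algebraic substitutions for $t$. In particular, our lower bounds for the gradient also hold for the loss.

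## 4. The Analytical Formula

**Solid angles.** Let $\mathbf z\sim\mathcal N(0,\Sigma)$ in $\mathbb R^N$. We give $\mathbb R^N$ the inner product $\Sigma^{-1}$, so linear forms have the inner product $\Sigma$. All cones are convex and polyhedral, and *pointed* means containing no line.

Let $P(C)$ be the fraction of the unit sphere of $\operatorname{span}C$ that lies in $C$, with $P(\{0\})=1$. If $\dim C=N$, then $P(C)=\Pr(\mathbf z\in C)$. For a face $C'$ of codimension two, let $\theta(C,C')$ be the interior dihedral angle. For a fixed pointed cone and varying $\Sigma$, Schläfli's formula (Milnor, 1994) states that

$$dP(C)=\frac1{2\pi}\sum_{C'}P(C')\,d\theta(C,C').\tag{3}$$

**Second moments.** Let $\dim C=N$, let $B$ be symmetric, and let $\partial_B$ be the derivative along $\Sigma^{-1}+sB$. Differentiating the density gives $2\,\partial_BP(C)=\operatorname{tr}(\Sigma B)P(C)-\mathbb E[\mathbf z^\top B\mathbf z;C]$. By Eqn. 3,

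$$\mathbb E[\mathbf z^\top B\mathbf z;\,C]=\operatorname{tr}(\Sigma B)\,P(C)-\frac1\pi\sum_{C'}P(C')\,\partial_B\theta(C,C').\tag{4}$$

Each $e^{i\theta(C,C')}$ is algebraic in $\Sigma$, so all the coefficients in Eqn. 4 are algebraic.

**Theorem 1.** *Let the student and teacher be bias-free ReLU networks of any depth, each with $K$ first-layer nodes, and let $n=\min(d,2K)$. On a dense open set of weights, the population loss and gradient have formulas of arity $\lfloor n/4\rfloor$.*

All proofs are in the Supplementary Materials. Intuitively, each use of Eqn. 3 removes two dimensions, so $P(C)$ is an iterated integral of length $\lfloor n/2\rfloor$. Rudenko's theorem halves this number again. In the two-layered case the loss splits into pairs of nodes, so only planar cones occur.

## 5. Lower Bound Analysis

### 5.1 Sums of solid angles

Fix a subspace $T$ of linear forms on $\mathbb R^N$. Let $\Sigma$ range over the positive definite matrices with a prescribed restriction to $T$. This will let us hold the teacher fixed; $T=0$ imposes no constraint.

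Let $\mathcal C$ be a finite family of pointed cones of dimensions $n,n-2,n-4,\dots$, closed under taking faces of codimension two. Consider

$$F(\Sigma)=\sum_{C\in\mathcal C}c_C(\Sigma)\,P(C),\tag{5}$$

where the coefficients $c_C$ are algebraic and real analytic.

**Theorem 2.** *Let $k=\lfloor n/2\rfloor$, and let $C_0\supset C_1\supset\dots\supset C_k$ be a chain of faces in $\mathcal C$ with $\dim C_i=n-2i$. Let $L_i=\operatorname{span}C_i$, and let $U_i$ be the space of linear forms vanishing on $L_i$. Suppose that:*

- *(a) $c_{C_0}$ is not identically zero;*
- *(b) no other cone in $\mathcal C$ spans $L_0$ and has a face spanning $L_1$;*
- *(c) either $T=0$, or $n=N$ is even and $U_i\not\subset U_{i-1}+T$ for $1\le i\le k$.*

*Then $F$ has no formula of arity less than $\lfloor n/4\rfloor$ at any point.*

The idea is to attach to any formula a Lie algebra that acts on $F$ and on each special function separately. An element acting trivially on all the special functions must annihilate $F$. A function of $r$ variables can distinguish at most $r$ commuting loops in parameter space. Hence a commutator that alternates over $r+1$ such loops acts trivially on it. The chain of faces supplies $\lfloor n/4\rfloor$ loops and a commutator that does not annihilate $F$.

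Taking $C_0$ to be an orthant, and using Lemma 2 below for the upper bound, we obtain:

**Corollary 1.** *As a function of the covariance, the orthant probability of a centered $n$-variate Gaussian has least arity $\lfloor n/4\rfloor$.*

### 5.2 Three-layered ReLU case

**Theorem 3.** *Let the student and teacher have the form of Eqn. 2, where the $a_j$ take both signs.*

1. *Let $d\ge2K$, and fix any linearly independent $\mathbf w_1^*,\dots,\mathbf w_K^*$. As a function of $\mathbf w$, the population gradient has no formula of arity less than $\lfloor K/2\rfloor$ at any point.*
2. *Let $4\le d<2K$. As a function of $(\mathbf w,\mathbf w^*)$, the population gradient has no formula of arity less than $\lfloor d/4\rfloor$ at any point of a certain nonempty open set.*

Both bounds match Thm. 1. In part 1 the special functions may depend on the teacher in any way, and the teacher may be orthonormal.

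The reason is geometric. In a two-layered network, each kink is a whole hyperplane, and the high-dimensional angles cancel between neighboring cells. In Eqn. 2, the kink of the top node bends at every first-layer boundary. So the crossing of the student's and teacher's top kinks belongs to a single cell, which gives condition (b).

### 5.3 Case study: $K=2$ and $K=4$

The network $\sigma(\sigma(\mathbf w_1^\top\mathbf x)-\sigma(\mathbf w_2^\top\mathbf x))$ on $\mathbb R^4$ has only three nodes. Its population gradient is nowhere elementary, although dilogarithms suffice. With four first-layer nodes on $\mathbb R^8$, changing the top weights from $(1,1,1,1)$ to $(1,1,1,-1)$ turns an $\arccos$ formula into a function that no composition of algebraic and one-variable holonomic functions can express.

## 6. Extension to $l_1$ loss

Changing the loss has the same effect as adding a layer.

**Theorem 4.** *Let $g=\sum_{j=1}^K\sigma(\mathbf w_j^\top\mathbf x)$ with $d\ge2K$, and use the loss $\mathbb E|g-g^*|$. As a function of $(\mathbf w,\mathbf w^*)$, the population gradient has a formula of arity $\lfloor(K-1)/2\rfloor$ on a dense open set. It has no formula of smaller arity at any point.*

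## 7. Conclusion and Future Work

The two-layered formula uses one special function at every width. With one more ReLU, the number of variables that the special functions must take grows linearly in $\min(d,2K)$, and we have determined it exactly.

The bounds concern exact formulas on open sets of weights. They do not exclude approximations, or simpler formulas on symmetric subfamilies such as those used by Tian (2017). They also do not cover non-holonomic functions such as $\Gamma$. Whether arbitrary analytic functions can lower the arity is left open.

## References

- Aomoto, K. Analytic structure of Schläfli function. *Nagoya Math. J.* 68, 1977.
- Arjevani, Y. and Field, M. Analytic study of families of spurious minima in two-layer ReLU neural networks: a tale of symmetry II. *NeurIPS*, 2021.
- Ax, J. On Schanuel's conjectures. *Ann. of Math.* 93, 1971.
- Blázquez-Sanz, D., Casale, G., Freitag, J. and Nagloo, J. A differential approach to Ax–Schanuel, I. arXiv:2102.03384, 2021.
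- Böhm, J. Zu Coxeters Integrationsmethode in gekrümmten Räumen. *Math. Nachr.* 27, 1964.
- Buhler, J. and Reichstein, Z. On the essential dimension of a finite group. *Compositio Math.* 106, 1997.
- Cho, Y. and Saul, L. Kernel methods for deep learning. *NIPS*, 2009.
- Doron-Arad, I. and Mossel, E. Why ReLU? A bit-model dichotomy for deep network training. arXiv:2602.19017, 2026.
- Jacot, A., Gabriel, F. and Hongler, C. Neural tangent kernel. *NeurIPS*, 2018.
- Khovanskii, A. Multidimensional topological Galois theory. arXiv:1904.07228, 2019.
- Li, B., Li, M., Wu, D. and Wang, T. Gradient descent on two ReLU neurons: global landscape and bifurcation dynamics. arXiv:2610.42118, 2026.
- Lipshitz, L. D-finite power series. *J. Algebra* 122, 1989.
- Milnor, J. The Schläfli differential equality. In *Collected Papers*, vol. 1, 1994.
- Ren, L., Spradlin, M., Vergu, C. and Volovich, A. One-loop integrals from volumes of orthoschemes. arXiv:2306.04630, 2023.
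- Rudenko, D. On the Goncharov depth conjecture and a formula for volumes of orthoschemes. *J. Amer. Math. Soc.* 36, 2023. arXiv:2012.05599.
- Safran, I. and Shamir, O. Spurious local minima are common in two-layer ReLU neural networks. *ICML*, 2018.
- Tian, Y. An analytical formula of population gradient for two-layered ReLU network and its applications in convergence and critical point analysis. *ICML*, 2017.

---

# Supplementary Materials

## A. Problem Definition

**Lemma 1.** *After moving $t^0$ slightly, we may assume that the arguments of each special function in a formula are algebraically independent over $\mathbb C$. The arity does not increase.*

*Proof.* Let $u'$ be a maximal algebraically independent subset of the arguments $u$ of $\varphi$. Each other argument $u_l$ satisfies an irreducible equation $Q_l(u',u_l)=0$. At a generic point $\partial Q_l/\partial u_l\ne0$, so $u_l=\alpha_l(u')$ for an algebraic germ $\alpha_l$.

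Substituting algebraic germs into a holonomic germ gives a holonomic germ (Lipshitz, 1989). So $\tilde\varphi(u')=\varphi(u',\alpha(u'))$ is holonomic. Replace the equation $f_i=\varphi(u)$ by $f_i=\tilde\varphi(u')$ and the equations $Q_l=0$. The linearizations of the new equations imply that of the old one, so the Jacobian keeps rank $M$. If $u'$ is empty, $\tilde\varphi$ is a constant and the new equation is polynomial. ∎

## B. The Analytical Formula

A multiple polylogarithm is a branch of

$$\mathrm{Li}_{n_1,\dots,n_q}(u)=\sum_{m_1>\dots>m_q>0}\ \prod_i\frac{u_i^{m_i}}{m_i^{n_i}}.$$

It has *weight* $\sum n_i$ and *depth* $q$, and is holonomic in $q$ variables. An *orthoscheme* is a simplex whose facets can be ordered so that non-consecutive ones are orthogonal. We use two results from Rudenko (2023).

- **(R1)** (Thms. 1.3 and 1.5, going back to Böhm.) The volume of a hyperbolic orthoscheme of dimension $2k-1$ or $2k$ is a polynomial in multiple polylogarithms of weight at most $k$, evaluated at algebraic functions of its parameters.
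- **(R2)** (Thm. 1.1.) A multiple polylogarithm of weight $k\ge2$ is a linear combination of ones of depth at most $\lfloor k/2\rfloor$ and products of ones of lower weight. The new arguments are algebraic in the old ones.

**Lemma 2.** *If the generators of a cone $C$ of dimension at most $n$ depend algebraically on parameters, then $P(C)$ has a formula of arity $\lfloor n/4\rfloor$ at generic points.*

*Proof.* We induct on $n$ and may take $C$ pointed of dimension $n\ge2$. We use the classical signed decomposition into orthoschemes. For a generic vector $p$ in the span of a pointed cone $G$, the indicator of $G$ is almost everywhere a signed sum of the indicators of $\operatorname{cone}(p,G')$ over the facets $G'$, plus $1$ if $-p\in G$.

Apply this to $C$, then to each facet with the projection of $p$ onto its span, and continue. Some resulting cones contain a line, and their angles are those of lower-dimensional cones. The others are generated by successive projections $p_1,\dots,p_n$ of $p$. Their Gram matrices are $Q_{ij}=s_{\min(i,j)}$, with $0<s_1<\dots<s_n$ algebraic in the parameters.

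Such a cone has angle $\text{const}\cdot\sqrt{\det Q}\;I(s)$, where

$$I(s)=\int_{\alpha\ge0,\ \sum\alpha_i=1}(\alpha^\top Q\alpha)^{-n/2}\,d\alpha .$$

The function $I$ is holomorphic on the convex region $\operatorname{Re}s_i>0$. For $s_1>\dots>s_n>0$, the matrix $Q$ is the Gram matrix of a hyperbolic orthoscheme of dimension $n-1$. Its volume is $\text{const}\cdot\sqrt{|\det Q|}\,I(s)$ (Ren et al., 2023, Eqn. 2.8).

By (R1) and repeated use of (R2), $I$ is given there by logarithms and multiple polylogarithms of depth at most $\lfloor n/4\rfloor$, with algebraic arguments and coefficients. The singularities of this expression lie in an algebraic hypersurface. Continuing the identity along a path in $\operatorname{Re}s_i>0$ that avoids this hypersurface gives a formula of the same arity for $s_1<\dots<s_n$. ∎

**Proof of Thm. 1.** Both networks depend only on the projection of $\mathbf x$ onto the span of the $2K$ first-layer weights, which generically has dimension $n$. The activation patterns divide this span into pointed cones, on each of which $(g-g^*)^2$ is quadratic. On a dense open set of weights, the combinatorial type of this division is locally constant and the generators are algebraic. Eqn. 4 and Lemma 2 give a formula for $J$, and differentiation gives one for its gradient. ∎

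## C. Lower Bound Analysis

We use the notation of Thm. 2 and put $m=\lfloor n/4\rfloor=\lfloor k/2\rfloor$. We assume $m\ge1$, since otherwise there is nothing to prove. Let $t$ denote the free entries of $\Sigma$, in a basis of linear forms that extends a basis of $T$.

The *level* of $C\in\mathcal C$ is $(n-\dim C)/2$. An *edge* is a pair $e=(C,C')$ with $C'$ a face of codimension two. Its *type* is $(\operatorname{span}C,\operatorname{span}C')$. Write $\theta_e=\theta(C,C')$ and $\tau_e=e^{i\theta_e}$. Along the chain, write $e_i=(C_{i-1},C_i)$ and $\theta_i=\theta_{e_i}$.

For $1\le l\le m$, let $\mathcal E_l=\{e_{2l}\}$, with one exception: if $2l=k$, let $\mathcal E_l$ contain all edges $(C_{k-1},C')$. Put

$$\vartheta_l=\sum_{e\in\mathcal E_l}\theta_e,\qquad\zeta_l=e^{i\vartheta_l}.$$

The exception matters only for odd $n$, when $C_{k-1}$ is three-dimensional.

### C.1 Independence of dihedral angles

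**Lemma 3.** *Let $H$ be the complex span of the one-forms $d\theta_e$.*

1. *The functions $\zeta_1,\dots,\zeta_m$ are algebraically independent over $\mathbb C$.*
2. *For each $i$ there is a linear functional $\lambda_i$ on $H$ with $\lambda_i(d\theta_i)=1$ and $\lambda_i(d\theta_e)=0$ whenever $e$ and $e_i$ have different types.*

*Proof.* For a space $U$ of linear forms, let $\Delta_U=\det\Sigma|_U$ in a fixed basis, with $\Delta_0=1$. Consider an edge whose spans have annihilators $U\subset U'$. Let $S$ be the Schur complement of $\Sigma$ on the plane $U'/U$, in the basis of the two inward facet normals. Then $S$ is rational in $t$, its determinant is a constant times $\Delta_{U'}/\Delta_U$, and $\cot\theta_e=-S_{12}/\sqrt{\det S}$. Hence

$$d\theta_e=\sqrt{\Delta_U\Delta_{U'}}\times(\text{a rational one-form}).\tag{6}$$

*Part 1.* By (c), some vector $p\in\mathbb R^N$ is annihilated by $U_{i-1}+T$ but not by $U_i$. For $q$ annihilated by $U_{i-1}$, perturb $\Sigma$ in the direction $pq^\top+qp^\top$. This preserves $\Sigma|_T$ and $\Sigma|_{U_{i-1}}$, hence also $\theta_1,\dots,\theta_{i-1}$.

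The resulting changes of $S$ on $U_i/U_{i-1}$ fill a plane of symmetric forms, none of them definite. The kernel of $d\theta_i$, viewed as a function of $S$, is a plane containing the definite form $S$ itself. The planes differ, so some perturbation changes $\theta_i$. Thus $d\theta_1,\dots,d\theta_k$ are linearly independent at every point.

In the exceptional case with $n$ odd, we have $T=0$, and $\vartheta_m$ is a constant plus the area of the spherical polygon of $C_{k-1}$. Perturbations $pq^\top+qp^\top$ with $p,q\in L_{k-1}$ preserve $\theta_1,\dots,\theta_{k-1}$, and their sums change the inner product on $L_{k-1}$ arbitrarily. The area is not constant under these changes. In all cases the $d\vartheta_l$ are generically independent, which proves part 1.

*Part 2.* If $U\subset T$, then $\Delta_U$ is constant. Otherwise, take the Schur complement of the constant block $\Sigma|_{U\cap T}$. After a polynomial change of coordinates, $\Delta_U$ is a constant times a generic symmetric determinant, so it is irreducible.

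These irreducible polynomials are pairwise non-proportional. Indeed, let $U\not\subset\tilde U$ and $U\not\subset T$, and choose $u\in U\setminus(\tilde U\cup T)$. Choose $p$ annihilated by $\tilde U$ and $q$ annihilated by $T$, with $u(p)=u(q)=1$. The direction $B=pq^\top+qp^\top$ preserves $\Sigma|_T$ and $\Delta_{\tilde U}$. Since $B|_U\neq0$ is symmetric and $\Sigma|_U$ is positive definite, $\det(\Sigma+sB)|_U$ is not constant in $s$.

Square roots of distinct classes in $\mathbb C(t)^\times$ modulo squares are linearly independent over $\mathbb C(t)$. By Eqn. 6, $H$ is therefore a direct sum indexed by the classes of $\Delta_U\Delta_{U'}$.

Suppose an edge with annihilators $U\subset U'$ has the same class as $e_i$. By (c), $\Delta_{U_i}$ is nonconstant. If $\Delta_{U_{i-1}}$ is nonconstant too, unique factorization gives $(U,U')=(U_{i-1},U_i)$. Otherwise $i=1$ and $U_0=0$. Then $U'=U_1$, which forces $U=0$ by dimension. So the edge has the same type as $e_i$.

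To obtain $\lambda_i$, project onto this summand and apply any functional equal to $1$ on $d\theta_i\ne0$. ∎

### C.2 The Lie algebra of a formula

Suppose that $F$ has a formula of arity $r$, normalized as in Lemma 1. We work with meromorphic functions on a small complex ball around $t^0$.

**The system for $F$.** Define a square matrix $Y_0$ indexed by $\mathcal C$. If $C''$ is a face of $C$, let $Y_0(C,C'')$ be the solid angle of the projection of $C$ orthogonally to $\operatorname{span}C''$. Set the other entries to zero. Then $Y_0$ is unipotent, and its entry at an edge $e$ is $\theta_e/2\pi$.

Projection preserves the dihedral angles at faces containing $C''$. So Eqn. 3 gives $dY_0=A_0Y_0$, where $A_0$ has the entry $d\tau_e/(2\pi i\tau_e)$ at each edge $e$ and zeros elsewhere. Since $Y_0$ is invertible, $dA_0=A_0\wedge A_0$.

The vector $(P(C))_C$ solves the same system, so it equals $Y_0v$ for a constant vector $v$. At level $k$, all entries of $v$ equal the same number $v_*$, which is $1$ for even $n$ and $1/2$ for odd $n$. Thus

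$$F=c^\top Y_0v.$$

**The systems for the special functions.** Let $\varphi_j(u^j)$, $j\ge1$, be the special functions in the formula, none of them zero. Extend $\varphi_j$ to a basis, over the rational functions, of the span of its derivatives. This vector solves a rational system with matrix $A_j$. Linear independence of the basis gives $dA_j=A_j\wedge A_j$.

The arguments $u^j$ are algebraically independent, so after moving $t^0$ they avoid the poles of $A_j$. Let $Y_j$ be a fundamental matrix with this vector as first column, evaluated at $u^j$. For $r=0$, each $Y_j$ is the $1\times1$ matrix $e^{u^j}$.

**The connection form.** Let $E$ be the field generated over $\mathbb C$ by $t$, the $f_i$, the $c_C$, the $\tau_e$ and the entries of all $Y_j$, $j\ge0$. It is finitely generated. It is closed under each $\partial=\partial/\partial t_i$, by the linear systems and implicit differentiation of the formula.

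Put $Y=\operatorname{diag}(Y_0,Y_1,\dots)$ and $A=\operatorname{diag}(A_0,A_1,\dots)$. For a $\mathbb C$-derivation $D$ of $E$, obtain $A(D)$ by replacing $d\tau_e$ with $D\tau_e$ and $du^j$ with $Du^j$. Define

$$\omega(D)=Y^{-1}\big(DY-A(D)Y\big).$$

Equivalently, $\omega$ is a rational matrix-valued one-form on any variety with function field $E$. We have $\omega(\partial)=0$.

The identity $dA=A\wedge A$ also holds on such a variety. For $j\ge1$ it is pulled back from the space of arguments, and $A_0$ is defined over an algebraic extension of $\mathbb C(t)$. It implies $d\omega=-\omega\wedge\omega$, that is,

$$D\,\omega(D')-D'\omega(D)-\omega([D,D'])+[\omega(D),\omega(D')]=0.\tag{7}$$

Let $\mathfrak h$ be the set of constant matrices of the form $\omega(D)$. Write $h^{(j)}$ for block $j$ of a matrix $h$, and $h_e$ for the entry of $h^{(0)}$ at an edge $e$. For $h\in\mathfrak h$, the block $h^{(0)}$ is *level-raising*: its $(C,C')$ entry vanishes unless $C'$ has higher level than $C$.

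**Lemma 4.** *The set $\mathfrak h$ is a complex Lie algebra, and its $E$-span is the image of $\omega$. If $h\in\mathfrak h$ has $h^{(j)}=0$ for all $j\ge1$, then $c^\top Y_0h^{(0)}v=0$.*

*Proof.* Eqn. 7 gives $\partial\,\omega(D)=\omega([\partial,D])$. So the image of $\omega$, an $E$-vector space, is stable under every $\partial$. Take its reduced echelon basis. The derivative of a basis vector lies in the space and vanishes in all pivot positions, so it is zero. The basis is therefore constant. If $\omega(D)$ and $\omega(D')$ are constant, Eqn. 7 gives $[\omega(D),\omega(D')]=\omega([D,D'])$. This proves the first statement.

Now let $h=\omega(D)$ have $h^{(j)}=0$ for $j\ge1$. Subtracting $\sum_i(Dt_i)\,\partial/\partial t_i$ from $D$, we may assume $Dt=0$. Then $D$ kills all algebraic functions of $t$, so $Dc=0$ and $DY_0=Y_0h^{(0)}$.

For $j\ge1$ we have $DY_j=A_j(D)Y_j$, so $D$ obeys the chain rule on $\varphi_j(u^j)$. Applying $D$ to the equations of the formula shows that $Df$ lies in the kernel of their Jacobian. Hence $Df=0$, and $0=DF=c^\top Y_0h^{(0)}v$. ∎

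**Lemma 5.** *For every linear functional $\lambda$ on $H$, some $\eta\in\mathfrak h$ has $\eta_e=\lambda(d\theta_e)$ for all edges $e$.*

*Proof.* The entry of $\omega$ at $e$ is

$$\omega(D)_e=\frac1{2\pi}\Big(D\theta_e-\frac{D\tau_e}{i\tau_e}\Big).\tag{8}$$

By duality, it suffices to show that if $\sum_e\mu_eh_e=0$ for all $h\in\mathfrak h$, with constants $\mu_e$, then $\psi=\sum_e\mu_e\theta_e$ is constant.

By Lemma 4 and Eqn. 8, we have $d\psi=-i\sum_e\mu_e\,d\tau_e/\tau_e$ as rational forms on a normal projective variety with function field $E$. A nonconstant $\psi$ has a polar divisor, along which $d\psi$ has a pole of order at least two. The right side has only simple poles. So $\psi$ is constant. ∎

### C.3 Commuting loops

The next lemma is the standard construction of Artin neighborhoods.

**Lemma 6.** *Every nonempty Zariski open subset of $\mathbb C^s$ contains a nonempty aspherical Zariski open set $\Omega$ such that every abelian subgroup of $\pi_1(\Omega)$ has rank at most $s$.*

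*Proof.* We induct on $s$, the case $s=0$ being trivial. Shrink to a set $\{Q\ne0\}$ with $Q$ squarefree, and forget the last coordinate. Away from the zeros of the leading coefficient and discriminant of $Q$, this projection is a fiber bundle. Its fiber is $\mathbb C$ minus finitely many points.

Shrink the base using the induction hypothesis. By the homotopy exact sequence, the total space is aspherical, and its fundamental group is an extension of that of the base by a free group. Abelian subgroups of free groups are cyclic, so the rank bound grows by at most one. ∎

**Lemma 7.** *There are constant block-diagonal matrices $\xi_1,\dots,\xi_m$ such that:*

1. *$[\xi_i,\mathfrak h]\subset\mathfrak h$ for every $i$;*
2. *if $r\ge1$, then for each $j\ge1$ the blocks $\xi_1^{(j)},\dots,\xi_m^{(j)}$ span a space of dimension at most $r$;*
3. *each $\xi_i^{(0)}$ is level-raising, and $\sum_{e\in\mathcal E_l}(\xi_i)_e=\delta_{il}$.*

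*Proof.* Choose sets $\Omega_j$ as in Lemma 6 that avoid the poles of $A_j$. Choose a smooth irreducible variety $\mathcal V$ with function field $E$, on which $Y^{\pm1}$, $\tau_e^{\pm1}$ and $\omega$ are regular and each $u^j$ maps into $\Omega_j$. This is possible because the coordinates of $u^j$ are algebraically independent.

*The loops.* By Lemma 3, we can extend $\zeta_1,\dots,\zeta_m$ to a transcendence basis $\zeta$ of $E$ over $\mathbb C$. After shrinking $\mathcal V$, the map $\zeta$ is a finite covering of a set $\{Q\ne0\}$. Fix the additional coordinates so that $Q$ remains a nonzero polynomial in $\zeta_1,\dots,\zeta_m$. For $R_1\gg\dots\gg R_m\gg1$, one monomial of $Q$ dominates on the torus $|\zeta_l|=R_l$, so this torus avoids $\{Q=0\}$.

A component of its preimage is a finite cover of the torus. Hence there are an integer $\nu\ge1$ and commuting classes $\gamma_1,\dots,\gamma_m\in\pi_1(\mathcal V)$ such that $\zeta_l$ has winding number $\nu\delta_{il}$ along $\gamma_i$.

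*Their monodromy.* By Eqn. 7, the system $dZ=-\omega Z$ on $\mathcal V$ is integrable. Start with $Z=I$ at the base point, and let $\rho(\gamma)$ be its value after continuation along $\gamma$. For $\gamma$ in the abelian group generated by the $\gamma_i$, let $\xi(\gamma)$ be the logarithm of the unipotent part of $\rho(\gamma)$. Jordan decomposition is multiplicative on commuting matrices, so $\xi$ is additive. Put $\xi_i=\xi(\gamma_i)/\nu$.

*Part 1.* The form $\omega$ takes values in $\mathfrak h$, so conjugation by $\rho(\gamma)$ preserves $\mathfrak h$. The operator $[\xi(\gamma),\cdot\,]$ is the logarithm of the unipotent part of this conjugation. It is thus a polynomial in the conjugation, and also preserves $\mathfrak h$.

*Part 2.* By the definition of $\omega$, the product $Y_jZ^{(j)}$ solves the system $A_j$ pulled back by $u^j$. Since $Y_j$ is single-valued on $\mathcal V$, the block $\rho(\gamma)^{(j)}$ depends only on the image of $\gamma$ in $\pi_1(\Omega_j)$. So the additive map $\gamma\mapsto\xi(\gamma)^{(j)}$ factors through an abelian group of rank at most $r$.

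*Part 3.* Block $0$ of $\omega$ is level-raising, so $\rho(\gamma)^{(0)}-I$ and its logarithmic counterpart $\xi(\gamma)^{(0)}$ are level-raising too. Their entries at an edge $e$ agree and equal $-\oint_\gamma\omega_e$. The function $\theta_e$ is a multiple of an entry of $Y_0$, so it is single-valued on $\mathcal V$. By Eqn. 8, this integral is the winding number of $\tau_e$ along $\gamma$. Summing over $\mathcal E_l$ gives the winding number of $\zeta_l$. ∎

### C.4 Proof of Theorem 2

Suppose $r<m$. For $1\le l\le\lceil k/2\rceil$, apply Lemma 5 to the functional $\lambda_{2l-1}$ of Lemma 3. This gives $\eta_l\in\mathfrak h$, whose entry is $1$ at $e_{2l-1}$ and $0$ at all edges of other types.

Write $[h_1,\dots,h_q]$ for the left-nested commutator, with $[h_1]=h_1$. Define

$$\kappa=\sum_{\varpi\in S_m}\operatorname{sgn}(\varpi)\,\big[\,[\eta_1,\xi_{\varpi(1)}],\ \dots,\ [\eta_m,\xi_{\varpi(m)}]\,\big].\tag{9}$$

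If $k$ is odd, append $\eta_{m+1}$ as a last entry of the outer commutator. By Lemmas 4 and 7, $\kappa\in\mathfrak h$.

**The special functions do not see $\kappa$.** Let $j\ge1$. If $r\ge1$, then $\kappa^{(j)}$ is an alternating multilinear function of $m$ vectors in a space of dimension at most $r<m$. If $r=0$, it is a sum of commutators of $1\times1$ matrices. In both cases $\kappa^{(j)}=0$, so Lemma 4 gives

$$c^\top Y_0\kappa^{(0)}v=0.\tag{10}$$

**The function $F$ does.** The block $\kappa^{(0)}$ is a signed sum of products of $k$ level-raising matrices, and the levels run from $0$ to $k$. So each product is a sum over chains $C_0'\supset\dots\supset C_k'$ of edges, with its $i$-th factor evaluated at the $i$-th edge. In particular, only rows of level $0$ are nonzero, which gives $Y_0\kappa^{(0)}=\kappa^{(0)}$.

Among edges, $\eta_l$ is supported on those from level $2l-2$ to level $2l-1$. It must therefore be the $(2l-1)$-th factor. For each $\varpi$, only the word $\eta_1\xi_{\varpi(1)}\eta_2\xi_{\varpi(2)}\cdots$ survives, and its coefficient in the nested commutator is $+1$.

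The factor $\eta_1$ and condition (b) force $C_0'=C_0$. All later cones are faces of $C_0$, so they are determined by their spans. The factor $\eta_l$ then forces $C'_{2l-2}=C_{2l-2}$ and $C'_{2l-1}=C_{2l-1}$. This fixes the whole chain, except for its last cone when $k$ is even. Thus the edge in position $2l$ ranges exactly over $\mathcal E_l$. By Lemma 7,

$$c^\top Y_0\kappa^{(0)}v=v_*\,c_{C_0}\,\det\Big(\sum_{e\in\mathcal E_l}(\xi_i)_e\Big)_{i,l}=v_*\,c_{C_0}.$$

By (a) and analyticity, this does not vanish identically near $t^0$. This contradicts Eqn. 10. ∎

### C.5 Proof of Theorem 3

The network is positively homogeneous in $\mathbf w$. A formula for the gradient therefore gives one of the same arity for

$$F=\sum_j\mathbf w_j^\top\nabla_{\mathbf w_j}J=\mathbb E\big[g\,(g-g^*)\big].$$

Let $W$ be the $2K\times d$ matrix of all first-layer weights, with the teacher's rows first. Let $G(\Sigma)$ be the lower triangular Cholesky factor of $\Sigma$, which is algebraic in $\Sigma$.

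**Reduction for part 1.** Suppose there is a formula at some point. Moving the student slightly, we may assume that $W=W^0$ has rank $2K$ there. Write $W^0=G(\Sigma^0)R$, where $R$ has orthonormal rows, and substitute $W=G(\Sigma)R$.

Keep the teacher block of $\Sigma$ fixed, so that the teacher's weights do not change. The vector $\mathbf z=W\mathbf x$ has law $\mathcal N(0,\Sigma)$ in $\mathbb R^{2K}$. The pre-activations $y_j,y_j^*$ are its coordinates. We take $n=N=2K$ and $T=\operatorname{span}\{y_j^*\}$.

**Reduction for part 2.** Near a given $W^0$, substitute $W=W^0G(\Sigma)$ with $\Sigma$ close to $I_d$. The pre-activations $y_j,y_j^*$ are then fixed linear forms in $\mathbf z=G(\Sigma)\mathbf x\sim\mathcal N(0,\Sigma)$. We take $n=N=d$ and $T=0$.

**Two conditions.** For $S\subset\{1,\dots,K\}$, put $\ell_S=\sum_{j\in S}a_jy_j$ and $\ell_S^*=\sum_{j\in S}a_jy_j^*$. Write $\ell,\ell^*$ when $S$ is the full set. We need:

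- (i) $\ell$ and $\ell^*$ are independent, and both vanish at some point where all $y_j,y_j^*$ are positive;
- (ii) the $y_j,y_j^*$ span all linear forms, and no $\ell_S$ or $\ell_S^*$ with $S$ nonempty and proper lies in $\operatorname{span}(\ell,\ell^*)$.

In part 1, both hold because the $a_j$ are nonzero and take both signs.

In part 2, condition (i) defines a nonempty set of matrices $W^0$. Indeed, we may prescribe $W^0\mathbf x_0$ for one input $\mathbf x_0$ and choose $W^0$ generically otherwise. The set is open by transversality, and it is the set in the theorem. Condition (ii) holds for generic $W^0$ because $d\ge3$, so we can arrange it by moving $W^0$ slightly.

**Applying Thm. 2.** Let $O_{S,S'}$ be the closed cone on which the active student and teacher nodes are $S$ and $S'$. It is pointed by (ii). We have

$$F=\sum_{S,S'}\mathbb E\big[\ell_S^2;\ O_{S,S'}\cap\{\ell_S\ge0\}\big]-\sum_{S,S'}\mathbb E\big[\ell_S\ell^*_{S'};\ O_{S,S'}\cap\{\ell_S\ge0,\ \ell_{S'}^*\ge0\}\big].$$

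Discard terms with zero integrand or a cone of dimension less than $N$. Eqn. 4 then puts $F$ in the form of Eqn. 5.

Let $C_0$ be the cone in the second sum for which $S$ and $S'$ are both full. By (i), it has dimension $N$ and has a face $C_1$ spanning $L_1=\{\ell=\ell^*=0\}$.

The annihilator of a face of a full-dimensional cone is spanned by some of the cone's defining forms. By (ii), a cone with a face spanning $L_1$ must have both $\ell$ and $\ell^*$ among those forms. Only the term defining $C_0$ does, which proves (b). Eqn. 4 gives $c_{C_0}=-\operatorname{Cov}(\ell,\ell^*)$, which is not identically zero, so (a) holds.

In part 2, extend the chain arbitrarily; (c) holds because $T=0$. In part 1, $C_0$ is the product of a $K$-dimensional student cone and a $K$-dimensional teacher cone, and $C_1$ is a product of facets. Extend each facet to a complete flag of faces, and let $C_i$ be the product of the two faces of codimension $i$. Each step adds a new student form to $U_i$, so (c) holds.

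Thm. 2 now excludes arity less than $\lfloor n/4\rfloor$ in both parts. ∎

## D. Extension to $l_1$ loss

**Proof of Thm. 4.** Let $C$ be a full-dimensional cone and $\ell$ a linear form. The divergence theorem gives

$$\mathbb E[\ell;\,C]=\frac1{\sqrt{2\pi}}\sum_{C'\text{ a facet}}\langle\ell,\nu_{C'}\rangle\,P(C'),\tag{11}$$

where $\nu_{C'}$ is the unit inward normal form.

The gradient with respect to $\mathbf w_j$ is $\mathbb E[\operatorname{sgn}(g-g^*)\,\mathbb 1(\mathbf w_j^\top\mathbf x>0)\,\mathbf x]$. For generic weights, it is a sum of first moments of cones in the $2K$-dimensional span of the weights. Eqn. 11 and Lemma 2 give a formula of arity $\lfloor(2K-1)/4\rfloor=\lfloor(K-1)/2\rfloor$.

For the lower bound we may assume $K\ge3$. Use the substitution $W=G(\Sigma)R$ of Sec. C.5, now with $T=0$ and all $a_j=1$. A formula for the gradient gives one for

$$F=\mathbb E[\operatorname{sgn}(g-g^*)\,g]=\sum_{S,S',\pm}\pm\,\mathbb E\big[\ell_S;\ O_{S,S'}\cap\{\pm(\ell_S-\ell^*_{S'})\ge0\}\big].$$

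By Eqn. 11, this has the form of Eqn. 5 with $N=2K$ and $n=2K-1$.

The only facet spanning the hyperplane $\{\ell=\ell^*\}$ is its intersection $C_0$ with the positive orthant. This gives (b) for any chain starting at $C_0$. The two sides of $C_0$ have opposite signs and opposite normals, so their contributions add:

$$c_{C_0}=\frac{2\,\langle\ell,\ \ell-\ell^*\rangle}{\sqrt{2\pi}\,\|\ell-\ell^*\|}.$$

This is not identically zero, so (a) holds, and (c) holds because $T=0$. Thm. 2 completes the proof. ∎
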